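# THE COST OF ESTIMATED WEIGHTS IN THE HETEROSCEDASTIC PARTLY LINEAR MODEL UNDER NEGATIVELY ASSOCIATED ERRORS

Claude

*Autonomous unpublished manuscript*

We study the model $y_i=x_i\beta+g(t_i)+\sigma_ie_i$ with nonrandom design, $\sigma_i^2=f(u_i)$, and identically distributed, negatively associated errors whose covariances are otherwise unrestricted. We compare two weighted least squares estimators of $\beta$. One uses the true variances. The other uses averages of squared residuals over windows of about $m_n$ observations.

Assume bounded regressors, variances bounded away from zero and infinity, regular smoothing weights with small bias, and $m_n\ge cn^\kappa$, $E|e_1|^{2/\kappa}<\infty$ for some $0<\kappa\le1/2$. Then the estimators differ by an explicit bias of order at most $1/m_n$, up to $o_P(n^{-1/2}+1/m_n)$. They are root-$n$ equivalent for all such errors if and only if $m_n/\sqrt n\to\infty$. This condition is necessary even for leave-one-out weights and standard normal errors that are dependent only in pairs. The main tool is a variance inequality for bilinear forms in negatively associated variables.

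**Key words:** Partly Linear Model, Negative Association, Estimated Weights, Adaptive Estimation, Bilinear Form.

**AMS subject classifications:** 62G05, 62G20, 60E15.

## 1. Introduction

The observations in this paper follow the model

$$y_i=x_i\beta+g(t_i)+\sigma_ie_i,\qquad \sigma_i^2=f(u_i),\qquad 1\le i\le n. \tag{1.1}$$

The points $(x_i,t_i,u_i)$ are known and nonrandom, the slope $\beta$ and the functions $f,g$ are unknown, and the errors $e_i$ have mean zero and variance one.

With constant $f$ and independent errors, (1.1) is the partly linear model of Engle et al. [7] and Speckman [18]. With $g\equiv0$ it is the heteroscedastic linear model. There Carroll [3] and Robinson [16] proved, for independent errors, that a nonparametric estimate of $f$ can replace $f$ in weighted least squares at no first order cost. For the full model with independent errors, see Gao, Chen and Zhao [8] and Chen, Ren and Hu [4]. Hidalgo [9] and Zhang and Liang [19] studied estimated weights under mixing conditions.

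Liang and Jing [13] considered negatively associated (NA) errors, with no stationarity and no condition on the covariances. They proved that the weighted estimator is strongly consistent whether $f$ is known or estimated. Later work on NA errors includes Baek and Liang [2], on consistency and asymptotic normality, and Hu et al. [11], on wavelet estimators.

Consistency does not tell us what is lost by estimating $f$. We ask whether, in the generality of [13], the estimated weights are as good as the true ones. We have found no earlier result that determines when this is so. The answer depends on the number $m_n$ of residuals averaged to estimate each variance. Under the conditions of Section 2, the worst-case cost is of order $1/m_n$, apart from terms that are $o_P(n^{-1/2})$. There is thus a threshold at $m_n=\sqrt n$. In [13] the smoothing weights are required to be $O(n^{-1/2}(\log n)^{-1})$. For the present question, that requirement is within a logarithm of being necessary.

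Section 2 defines the estimators and lists the conditions. Section 3 states the results, and Section 4 proves them.

## 2. Weighted Least Squares Estimators

Let $W=(W_{ij})$ and $\hat W=(\hat W_{ij})$ be nonrandom $n\times n$ matrices of smoothing weights, for $g$ and $f$ respectively. In [13], $W_{ij}=W_{nj}(t_i)$ and $\hat W_{ij}=\hat W_{nj}(u_i)$. The matrix notation also allows the $i$th row to omit the $i$th observation, or a whole fold containing it. Put

$$\tilde x_i=x_i-\sum_jW_{ij}x_j,\quad \tilde y_i=y_i-\sum_jW_{ij}y_j,\quad \tilde g_i=g(t_i)-\sum_jW_{ij}g(t_j).$$

With $a_i=1/f(u_i)$, the least squares estimator and the weighted estimator for known $f$ are

$$\hat\beta_n=S_n^{-2}\sum_i\tilde x_i\tilde y_i,\quad S_n^2=\sum_i\tilde x_i^2,\qquad \tilde\beta_n=T_n^{-2}\sum_ia_i\tilde x_i\tilde y_i,\quad T_n^2=\sum_ia_i\tilde x_i^2 .$$

For unknown $f$, let $\hat f_i=\sum_j\hat W_{ij}(\tilde y_j-\tilde x_j\hat\beta_n)^2$ and $a_{ni}=1/\hat f_i$, and define

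$$\bar\beta_n=U_n^{-2}\sum_ia_{ni}\tilde x_i\tilde y_i,\qquad U_n^2=\sum_ia_{ni}\tilde x_i^2 .$$

If a denominator vanishes, set $\bar\beta_n=0$. The probability of this will tend to zero. We also write

$$\bar f_i=\sum_j\hat W_{ij}f(u_j),\quad \lambda_n=\max_i|\bar f_i-f(u_i)|,\quad \gamma_n=\max_i|\tilde g_i|,$$

$$r_n=n^{-1/2}+\gamma_n+\max_{i,j}|W_{ij}|^{1/2}.$$

The letters $c,C$ stand for positive constants that may change from line to line. The following conditions are imposed for large $n$.

- **(A1)** $\max_i|x_i|\le C$, $S_n^2\ge cn$, and $c\le f\le C$.
- **(A2)** The absolute row sums and column sums of $W$ and $\hat W$ are at most $C$.
- **(A3)** $\max_{i,j}|W_{ij}|=o(n^{-1/2})$ and $\gamma_n=o(n^{-1/4})$.
- **(A4)** (i) $\max_{i,j}|\hat W_{ij}|\le C/m_n$, where $m_n\ge cn^\kappa$ for some $0<\kappa\le 1/2$; (ii) $\lambda_n\to0$ and $\lambda_n\gamma_n=o(n^{-1/2})$.
- **(A5)** $\min_i\sum_j\hat W_{ij}^2\ge c/m_n$.

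**Remark 2.1:** Conditions (A4)(i) and (A5) say that the effective window size is of order $m_n$. As an example, let $f$ and $g$ be Lipschitz, and let the ordered $t_i$ and the ordered $u_i$ have spacings of order $1/n$. Let $W$ and $\hat W$ average over $\ell_n$ and $m_n$ nearest neighbors. Then (A2)–(A5) hold if $\ell_n/\sqrt n\to\infty$, $\ell_n=o(n^{3/4})$ and $cn^\kappa\le m_n\le n^{3/4}$.

In general, (A1)–(A3) give

$$\max_i|\tilde x_i|\le C,\qquad cn\le T_n^2\le Cn,\qquad \sum_i|\tilde x_i|\ge cn,\qquad r_n=o(n^{-1/4}). \tag{2.1}$$

## 3. Main Results

We begin with independent errors. The first theorem is a partly linear version of Robinson's result [16], included for comparison.

**Theorem 3.1:** *Suppose that (A1)–(A4) hold, that $\hat W_{ii}=0$ for all $i$, and that $r_n=o(\sqrt{m_n/n})$. If the errors are i.i.d. with $E|e_1|^{2/\kappa}<\infty$, then*

$$\sqrt n\,(\bar\beta_n-\tilde\beta_n)\to0\quad\text{in probability.} \tag{3.1}$$

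In the example of Remark 2.1 with $\ell_n=n^{2/3}$, the condition on $r_n$ holds whenever $m_n/n^{1/3}\to\infty$. If $r_n=O(n^{-1/2})$, it holds for every window allowed by (A4).

**Definition** ([12]): Random variables $\{X_i\}$ are *negatively associated* if $\operatorname{Cov}(F(X_i,i\in A),G(X_j,j\in B))\le0$ for all disjoint finite sets $A,B$ and all coordinatewise nondecreasing $F,G$ for which the covariance exists.

Nondecreasing functions of the individual members of an NA family are NA, and so are nonincreasing ones. A union of independent NA families is NA [12].

Let $\mathcal E_\kappa$ be the class of identically distributed NA sequences with $Ee_1=0$, $Ee_1^2=1$ and $E|e_1|^{2/\kappa}<\infty$. Define

$$B_n=-T_n^{-2}\sum_{i,j=1}^n\tilde x_i\,\sigma_i^{-3}\sigma_j^2\,\hat W_{ij}\,E(e_ie_j^2). \tag{3.2}$$

**Theorem 3.2:** *Suppose that (A1)–(A4) hold and $\{e_i\}\in\mathcal E_\kappa$. Then $B_n=O(1/m_n)$ and*

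$$\bar\beta_n-\tilde\beta_n=B_n+o_P\big(n^{-1/2}+m_n^{-1}\big). \tag{3.3}$$

*In particular, if $m_n/\sqrt n\to\infty$, one may take $\kappa=1/2$, and (3.1) holds under the moment condition $Ee_1^4<\infty$.*

**Theorem 3.3:** *Suppose that (A1)–(A5) hold.*

(i) *Let $N$ be an infinite set of integers along which $m_n=O(\sqrt n)$. There is an NA sequence of standard normal errors, consisting of independent pairs and singletons, such that for some $c_*>0$,*

$$P\big(\bar\beta_n-\tilde\beta_n\ge c_*/m_n\big)\to1$$

*along an infinite subset of $N$.*

(ii) *Relation (3.1) holds for every $\{e_i\}\in\mathcal E_\kappa$ if and only if $m_n/\sqrt n\to\infty$.*

**Remark 3.1:** The window and moment conditions in the last sentence of Theorem 3.2 are implied by those of [13, Theorem 3.4]. We add bounded regressors, bounded column sums and stronger conditions on the smoothing bias, and our conclusions hold in probability. In return, every root-$n$ limit theorem for $\tilde\beta_n$ passes to $\bar\beta_n$, with no further condition on the dependence.

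**Remark 3.2:** For independent errors only the terms $i=j$ survive in (3.2). They give the familiar third moment bias of estimated weights [1, 14], which disappears when $\hat W_{ii}=0$. Under negative association the terms $i\ne j$ can be of the same order. Theorem 3.3 applies to every $\hat W$ satisfying the conditions, so omitting an observation, or its whole fold, does not remove the bias.

**Example 3.1:** Let $Z$ be standard normal, with density $\varphi$, and let $(Z_1,Z_2)$ have density

$$\varphi(x)\varphi(y)\big\{1-\operatorname{sgn}(x)\,[I(y>1)-P(Z>1)]\big\}. \tag{3.4}$$

Both marginals are standard normal, and

$$\operatorname{Cov}(F(Z_1),G(Z_2))=-\operatorname{Cov}(F(Z),\operatorname{sgn}Z)\operatorname{Cov}(G(Z),I(Z>1)).$$

Hence the pair is NA, and

$$EZ_1Z_2^2=-\theta,\qquad EZ_1^2Z_2=0,\qquad \theta=\sqrt{2/\pi}\,\varphi(1)\approx0.193. \tag{3.5}$$

Consider matched pairs: $x_{2k-1}=1$, $x_{2k}=0$ and $u_{2k-1}=u_{2k}$, with different values of $u$ for different pairs. Let $n$ be even, $g$ constant, $f\equiv1$ and $W_{ij}=1/n$. Let the $i$th row of $\hat W$ average over the $m_n$ nearest neighbors of $u_i$, omitting observation $i$, where $cn^\kappa\le m_n=o(\sqrt n)$.

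For i.i.d. normal errors, (3.1) holds by Theorem 3.1. If instead the pairs $(e_{2k-1},e_{2k})$ are independent copies of $(Z_1,Z_2)$, then $B_n=\theta/m_n$, and Theorem 3.2 gives

$$m_n(\bar\beta_n-\beta)\to\theta\quad\text{in probability.}$$

Thus $\bar\beta_n$ is not even root-$n$ consistent, although the unweighted estimator is.

## 4. Proofs of the Main Results

We write $m=m_n$. The first lemma collects known facts. Part (1) is due to Newman [15], and part (2) follows from the comparison theorem of Shao [17].

**Lemma 4.1:** *Let $X_1,\dots,X_n$ be NA.*

(1) *Let $F,L$ be square integrable functions of $(X_i)_{i\in A}$, and $G,L'$ square integrable functions of $(X_j)_{j\in B}$, with $A\cap B=\emptyset$. If $L\pm F$ and $L'\pm G$ are nondecreasing, then $|\operatorname{Cov}(F,G)|\le-\operatorname{Cov}(L,L')$.*

(2) *Let $EX_i=0$ and $\sum EX_i^2\le V$. Then $E(\sum X_i)^2\le V$ and $E(\sum X_i)^4\le C(V^2+\sum EX_i^4)$. The inequalities of Hoeffding and Bennett hold as for independent variables. In particular, if $|X_i|\le b$, then $P(|\sum X_i|\ge t)\le2\{3V/(bt)\}^{t/b}$ for $t>0$.*

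We shall apply part (2) to centered sums $\sum w_j\{h(e_j)-Eh(e_j)\}$, where $h$ is monotone or is a nondecreasing function of $|x|$. Separating the signs of the $w_j$, and the two monotone halves of $h$, splits such a sum into at most four sums of NA variables.

Let $v_1,\dots,v_n$ be NA with variances at most $s^2$. For $i\ne j$ put $\rho_{ij}=-\operatorname{Cov}(v_i,v_j)\ge0$. Since $\operatorname{Var}(\sum b_iv_i)\ge0$,

$$\sum_{i\ne j}b_ib_j\rho_{ij}\le s^2\sum_ib_i^2. \tag{4.1}$$

Suppose $F$ and $G$ depend on disjoint sets $A$ and $B$ of these variables, with Lipschitz constants $L_i$ in $v_i$ and $L'_j$ in $v_j$. Lemma 4.1(1) then gives

$$|\operatorname{Cov}(F,G)|\le\sum_{i\in A,\,j\in B}L_iL'_j\rho_{ij}. \tag{4.2}$$

The next lemma is the main tool. Its proof combines (4.2) with two standard devices: a random partition of the indices, as in decoupling [6], and Lipschitz extension from a set of high probability, as in [5].

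**Lemma 4.2:** *Let $v_1,\dots,v_n$ be NA with variances at most $s^2$. Let $\xi_i$ and $\zeta_i$ be 1-Lipschitz functions of $v_i$, bounded by $b$ and with mean zero. Let $M$ be a matrix with zero diagonal, and put $K=b^2\sum_{i,j}|M_{ij}|$. Suppose that for every $A\subset\{1,\dots,n\}$ the event*

$$G_A=\Big\{\Big|\sum_{j\in A}M_{kj}\zeta_j\Big|+\Big|\sum_{i\in A}M_{ik}\xi_i\Big|\le\delta_k\ \text{ for all }k\le n\Big\}$$

*has probability at least $1-p$, where $p<1$. Then*

$$\operatorname{Var}\Big(\sum_{i,j}M_{ij}\xi_i\zeta_j\Big)\le34s^2\sum_k\delta_k^2+132\,pK^2 .$$

**Proof:** Let $Q_A=\sum_{i,j\in A}M_{ij}\xi_i\zeta_j$, let $Q$ be the full sum, and put $q_{ij}=M_{ij}(\xi_i\zeta_j-E\xi_i\zeta_j)$. For signs $\chi_i=\pm1$, let $A=\{i:\chi_i=1\}$ and $B=A^c$. Then

$$4(Q_A-EQ_A)=P_0+P_1+P_2,\qquad 4(Q_B-EQ_B)=P_0-P_1+P_2,$$

where

$$P_0=Q-EQ,\qquad P_1=\sum_k\chi_k\sum_j(q_{kj}+q_{jk}),\qquad P_2=\sum_{i\ne j}\chi_i\chi_jq_{ij}.$$

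The product of the two expressions is $(P_0+P_2)^2-P_1^2$. Average it over all choices of signs. Since $P_2$ averages to zero, the average of $(P_0+P_2)^2$ is at least $P_0^2$. Taking expectations,

$$\operatorname{Var}Q\le16\max_A\operatorname{Cov}(Q_A,Q_{A^c})+\sum_k\operatorname{Var}\Big(\xi_k\sum_jM_{kj}\zeta_j+\zeta_k\sum_iM_{ik}\xi_i\Big). \tag{4.3}$$

On $G_{\{1,\dots,n\}}$, the $k$th variable in the last sum is at most $\delta_k\max(|\xi_k|,|\zeta_k|)$ in absolute value. It is always at most $b^2\sum_j(|M_{kj}|+|M_{jk}|)$, and these bounds add up to $2K$. As $E\xi_k^2,E\zeta_k^2\le s^2$, the last sum in (4.3) is at most $2s^2\sum\delta_k^2+4pK^2$.

Now fix $A$, and regard $G_A$ as a set of values of $v=(v_i)_{i\in A}$. For $v,v'\in G_A$, in the obvious notation,

$$Q_A(v)-Q_A(v')=\sum_{k\in A}(\xi_k-\xi'_k)\sum_{j\in A}M_{kj}\zeta_j+\sum_{k\in A}(\zeta_k-\zeta'_k)\sum_{i\in A}M_{ik}\xi'_i .$$

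This is at most $2\sum_{k\in A}\delta_k|v_k-v_k'|$ in absolute value. Let $Q_A^*(v)$ be

$$\inf_{v'\in G_A}\Big\{Q_A(v')+2\sum_{k\in A}\delta_k|v_k-v'_k|\Big\},$$

clipped to $[-K,K]$. It agrees with $Q_A$ on $G_A$ and has Lipschitz constant $2\delta_k$ in $v_k$. Define $Q_B^*$ likewise for $B=A^c$. By (4.2) and (4.1),

$$|\operatorname{Cov}(Q_A^*,Q_B^*)|\le4\sum_{i\in A,j\in B}\delta_i\delta_j\rho_{ij}\le2s^2\sum_k\delta_k^2 .$$

All four functions are bounded by $K$, so removing the stars changes the covariance by at most $8pK^2$. Substitution in (4.3) completes the proof. ∎

**Remark 4.1:** If the $v_i$ are centered and $|v_i|\le1$, Hoeffding's inequality allows $p=n^{-2}$ and $\delta_k^2=C\log n\sum_j(M_{kj}^2+M_{jk}^2)$. Hence, for $n\ge2$ and every $M$ with zero diagonal,

$$\operatorname{Var}\Big(\sum_{i,j}M_{ij}v_iv_j\Big)\le C\log n\sum_{i,j}M_{ij}^2 .$$

Up to the logarithm, this is the bound for independent variables.

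From now on (A1)–(A4) hold and $\{e_i\}\in\mathcal E_\kappa$. Put

$$\epsilon_i=\sigma_ie_i,\quad \eta_i=e_i^2-1,\quad \Delta_i=\sum_j\hat W_{ij}\sigma_j^2\eta_j,\quad \Delta_i^\circ=\sum_{j\ne i}\hat W_{ij}\sigma_j^2\eta_j .$$

Let $v(x)=x+x|x|$ and $v_i=v(e_i)$. The $v_i$ are NA with finite variance, so (4.1) gives

$$\sum_{i\ne j}\rho_{ij}\le Cn. \tag{4.4}$$

Each of $e_i$, $|e_i|$ and $e_i^2$ is a 1-Lipschitz function of $v_i$. This remains true if $e_i$ is first clipped to a symmetric interval.

By the moment condition we can choose $\tau_n\to0$ with $\tau_n\ge1/\log n$ and $nP(e_1^2>\tau_nn^\kappa)\to0$. Let $e_i^*$ be $e_i$ clipped at $\pm(\tau_nn^\kappa)^{1/2}$. With probability tending to one, $e_i=e_i^*$ for all $i\le n$.

**Lemma 4.3:** *Let $h(x)$ be $x$, $|x|$ or $x^2$. For large $n$, uniformly over weights with $\sum|w_j|\le C$ and $\max|w_j|\le C/m$,*

$$P\Big(\Big|\sum_jw_j\{h(e_j^*)-Eh(e_j^*)\}\Big|>\tau_n^{1/2}\Big)\le n^{-10}. \tag{4.5}$$

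*Consequently,*

$$\max_i(|\Delta_i|+|\Delta_i^\circ|)=o_P(1),\qquad \max_i\sum_j(|\hat W_{ij}|+|\hat W_{ji}|)|e_j|=O_P(1). \tag{4.6}$$

**Proof:** Apply Lemma 4.1(2) to each of the four NA sums, with $b=C\tau_n$, $V=Cn^{-\kappa}$ and $t=\tau_n^{1/2}/4$. The resulting bound is $2(Cn^{-\kappa}\tau_n^{-3/2})^{c/\sqrt{\tau_n}}$, which decays faster than any power of $n$. This proves (4.5). A union bound and $Eh(e_1^*)\to Eh(e_1)$ give (4.6). ∎

**Lemma 4.4:** *We have $\sum_{i,j}|\hat W_{ij}E(e_ie_j^2)|\le Cn/m$. For nonrandom $h_i=h_{ni}$ with $|h_i|\le C$,*

$$\sum_ih_ie_i\Delta_i=\sum_{i,j}h_i\hat W_{ij}\sigma_j^2E(e_ie_j^2)+o_P(\sqrt n+n/m).$$

**Proof:** For $i\ne j$, (4.2) gives $|E(e_ie_j^2)|\le\rho_{ij}$. The first assertion follows from (4.4) and $E|e_1|^3<\infty$.

The diagonal part of $\sum_ih_ie_i\Delta_i$ is $\sum_ih_i\hat W_{ii}\sigma_i^2(e_i^3-e_i)$, with coefficients $O(1/m)$. Clip $e_i$ at a fixed level and apply the variance bound of Lemma 4.1(2). The remainder has expected absolute value at most $n/m$ times a constant that tends to zero as the level increases. So the diagonal part differs from its mean by $o_P(n/m)$.

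For the other part put $M_{ij}=h_i\hat W_{ij}\sigma_j^2I(i\ne j)$, and

$$\alpha=Ee_1^*,\qquad \alpha'=E(e_1^*)^2-1,\qquad \xi_i=e_i^*-\alpha,\qquad \zeta_j=(e_j^*)^2-1-\alpha' .$$

Then $\alpha'\to0$ and $|\alpha|\le C(\tau_nn^\kappa)^{1/2-1/\kappa}=o(n^{-1/2})$. When no error is clipped,

$$\sum M_{ij}e_i\eta_j=\sum M_{ij}\xi_i\zeta_j+\alpha'\sum M_{ij}\xi_i+\alpha\sum M_{ij}\zeta_j+\alpha\alpha'\sum M_{ij}.$$

The last three terms are $o_P(\sqrt n)$, by (A2) and Lemma 4.1(2). By (4.5), Lemma 4.2 applies to the first term with $\delta_k=2\tau_n^{1/2}$, $p=2n^{-9}$ and $K\le Cn^2$. That term therefore has variance $O(n\tau_n)=o(n)$.

It remains to compare the means. The variable $v_i'=v(e_i)-v(e_i^*)$ is nondecreasing in $e_i$, and $\operatorname{Var}v_1'\to0$. The functions $v_i'\pm(e_i-e_i^*)$ and $v_i'\pm(e_i^2-(e_i^*)^2)$ are also nondecreasing. Lemma 4.1(1) gives, for $i\ne j$,

$$|E(e_ie_j^2)-E(\xi_i\zeta_j)|\le-\operatorname{Cov}(v_i',v_j)-\operatorname{Cov}(v_i,v_j').$$

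Moreover,

$$-\sum_{i\ne j}\operatorname{Cov}(v_i',v_j)=\sum_i\operatorname{Cov}(v'_i,v_i)-\operatorname{Cov}\Big(\sum_iv_i',\sum_jv_j\Big)\le2n(\operatorname{Var}v_1'\operatorname{Var}v_1)^{1/2}=o(n).$$

Since $|M_{ij}|\le C/m$, the means differ by $o(n/m)$. ∎

**Lemma 4.5:** *For nonrandom $h_i=h_{ni}$ with $|h_i|\le C$,*

$$\sum_i|e_i|\Delta_i^2=O_P(n/m),\qquad \sum_ih_ie_i\Delta_i^2=o_P(n/m).$$

**Proof:** Since $\max_i|e_i|=o_P(\sqrt m)$,

$$\sum_i|e_i|(\Delta_i-\Delta_i^\circ)^2\le Cm^{-2}\max_i|e_i|\sum_i\eta_i^2=o_P(n/m).$$

By the Cauchy–Schwarz inequality it suffices to prove both claims for $\Delta_i^\circ$.

Put $R_i=\sqrt m\,\Delta_i^\circ$. It does not involve $v_i$, and it has Lipschitz constant $Cm^{-1/2}$ in every other $v_j$. The variables $R_i^2$ are uniformly integrable over $i$ and $n$. Indeed, write $e_j^2=\min(e_j^2,L)+(e_j^2-L)^+$ and center both parts. By Lemma 4.1(2), the first part contributes to $R_i$ a term with bounded fourth moment. The second contributes a term whose second moment tends uniformly to zero as $L\to\infty$.

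By (4.6), choose $\delta_n\to0$ such that $\max_i|\Delta_i^\circ|\le\delta_n$ with probability tending to one. On this event, for $K\ge0$, we have $R_i^2=J_i+J_i'$, where

$$J_i=\min(R_i^2,K),\qquad J_i'=\big(\min(R_i^2,m\delta_n^2)-K\big)^+ .$$

The variable $J'_i$ has Lipschitz constant $C\delta_n$ in each $v_j$, $j\ne i$. Applying (4.2) to $|e_i|$ and $J_i'$, and then (4.4), gives

$$\frac1n\sum_iE(|e_i|J_i')\le\max_iE(R_i^2-K)^++C\delta_n . \tag{4.7}$$

The case $K=0$ proves the first claim.

For the second claim, (4.7) and uniform integrability reduce the problem to showing that $n^{-1}\sum h_ie_iJ_i\to0$ in probability for fixed $K$. As $J_i\le K$, we may replace $e_i$ by a variable $\xi_i$ obtained by clipping it at a fixed level and centering. The resulting error is arbitrarily small in mean.

Let $i\ne k$, and let $J_k^{(i)}$ be $J_k$ with the $i$th term deleted from $R_k$. Then $E|J_k-J_k^{(i)}|\le Cm^{-1/2}$. The product $\xi_kJ_iJ_k^{(i)}$ does not involve $v_i$. It has Lipschitz constant $C$ in $v_k$ and $Cm^{-1/2}$ in the other variables. Since $E\xi_i=0$, (4.2) yields

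$$|E(\xi_i\xi_kJ_iJ_k)|\le C\Big(m^{-1/2}+\rho_{ik}+m^{-1/2}\sum_{j\ne i}\rho_{ij}\Big).$$

By (4.4), $E(n^{-1}\sum h_i\xi_iJ_i)^2\le C(m^{-1/2}+n^{-1})\to0$. ∎

The last lemma removes the effect of estimating $\beta$ and $g$ in the residuals. Define $\phi_i(z)=(\bar f_i+z)^{-1}-\bar f_i^{-1}$ for $|z|\le\bar f_i/2$, and extend it continuously by constants. For large $n$ these functions are uniformly Lipschitz. Put

$$H_n=\sum_i\tilde x_i\epsilon_i\phi_i(\Delta_i).$$

**Lemma 4.6:** *We have $U_n^2/T_n^2\to1$ in probability, and*

$$\bar\beta_n-\tilde\beta_n=U_n^{-2}H_n+O_P(r_nm^{-1/2})+o_P(n^{-1/2}).$$

**Proof:** Write $\|z\|_p=(n^{-1}\sum|z_i|^p)^{1/p}$. By (A2), (2.1) and Lemma 4.1(2), both $\hat\beta_n-\beta$ and $\tilde\beta_n-\beta$ are $O_P(n^{-1/2}+\gamma_n)$. The residuals are

$$\tilde y_i-\tilde x_i\hat\beta_n=\epsilon_i+d_i,\qquad d_i=\tilde g_i-\sum_jW_{ij}\epsilon_j-\tilde x_i(\hat\beta_n-\beta).$$

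Define $d_i'$ in the same way with $\tilde\beta_n$ in place of $\hat\beta_n$. Since $E(\sum_jW_{ij}\epsilon_j)^4\le C\max_{i,j}W_{ij}^2$, we have $\|d\|_4+\|d'\|_4=O_P(r_n)$. In particular, $\max|d_i|\le n^{1/4}\|d\|_4=o_P(1)$.

Put $z_j=2\epsilon_jd_j+d_j^2$ and $D_i=\sum_j\hat W_{ij}z_j$. Then

$$\hat f_i=\bar f_i+\Delta_i+D_i,\qquad \|z\|_2=O_P(r_n),\qquad \|\Delta\|_2=O_P(m^{-1/2}).$$

Also $D_i^2\le C\sum_j|\hat W_{ij}|z_j^2$. From (A2) and (4.6) we obtain

$$\max_i|D_i|=o_P(1),\qquad \frac1n\sum_i(1+|e_i|)D_i^2=O_P(r_n^2). \tag{4.8}$$

Thus $\max_i|\hat f_i-f(u_i)|=o_P(1)$, and $U_n^2/T_n^2\to1$ in probability.

Because $\sum a_i\tilde x_i(\tilde y_i-\tilde x_i\tilde\beta_n)=0$,

$$\frac{U_n^2}{n}(\bar\beta_n-\tilde\beta_n)=\frac1n\sum_i(a_{ni}-a_i)\tilde x_i(\epsilon_i+d_i')=I_{1n}+I_{2n}+I_{3n},$$

where

$$I_{1n}=\frac1n\sum_i(\bar f_i^{-1}-a_i)\tilde x_i(\epsilon_i+d_i'),\qquad I_{2n}=\frac1n\sum_i(a_{ni}-\bar f_i^{-1})\tilde x_id_i',$$

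$$I_{3n}=\frac1n\sum_i(a_{ni}-\bar f_i^{-1})\tilde x_i\epsilon_i .$$

The coefficients $\bar f_i^{-1}-a_i$ are nonrandom and $O(\lambda_n)$. Hence (A2), Lemma 4.1(2) and (A4)(ii) give

$$I_{1n}=O_P(\lambda_n(n^{-1/2}+\gamma_n))=o_P(n^{-1/2}).$$

The Cauchy–Schwarz inequality gives $I_{2n}=O_P(r_n(m^{-1/2}+r_n))$.

For $I_{3n}$, note that with probability tending to one, uniformly in $i$,

$$a_{ni}-\bar f_i^{-1}=\phi_i(\Delta_i)-\bar f_i^{-2}D_i+O\big(|D_i|(|\Delta_i|+|D_i|)\big).$$

The first term contributes $H_n/n$. The second contributes $-n^{-1}\sum_j\Gamma_jz_j$, where $\Gamma_j=\sum_i\hat W_{ij}\bar f_i^{-2}\tilde x_i\epsilon_i$. Since $E\Gamma_j^2\le C/m$, this is $O_P(r_nm^{-1/2})$. The third contributes $O_P(r_n(m^{-1/2}+r_n))$, by (4.8), Lemma 4.5 and the Cauchy–Schwarz inequality. Finally, $r_n^2=o(n^{-1/2})$. ∎

**Proof of Theorem 3.1:** Write $\phi_i$ for $\phi_i(\Delta_i)$. It does not involve $e_i$, because $\hat W_{ii}=0$. Hence $E(e_i^2\phi_i^2)\le C/m$.

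For $i\ne k$, let $\phi_i^{(k)}$ be $\phi_i$ with the $k$th term deleted from $\Delta_i$. Independence gives

$$E(e_ie_k\phi_i\phi_k)=E\big\{e_ie_k(\phi_i-\phi_i^{(k)})(\phi_k-\phi_k^{(i)})\big\}.$$

The right side is at most $C|\hat W_{ik}\hat W_{ki}|(E|e_1\eta_1|)^2$ in absolute value. Therefore $EH_n^2\le Cn/m$, and (3.1) follows from Lemma 4.6. ∎

**Proof of Theorem 3.2:** The bound $B_n=O(1/m)$ follows from (2.1) and the first assertion of Lemma 4.4.

By (4.6), with probability tending to one and uniformly in $i$,

$$\phi_i(\Delta_i)=-\bar f_i^{-2}\Delta_i+\bar f_i^{-3}\Delta_i^2+O(|\Delta_i|^3).$$

By Lemma 4.5 and (4.6), the quadratic and cubic terms contribute $o_P(n/m)$ to $H_n$. Applying Lemma 4.4 to the linear term gives

$$H_n=-\sum_{i,j}\tilde x_i\sigma_i\bar f_i^{-2}\sigma_j^2\hat W_{ij}E(e_ie_j^2)+o_P(\sqrt n+n/m).$$

Replacing $\bar f_i$ by $\sigma_i^2$ changes the sum by $O(\lambda_nn/m)=o(n/m)$. Thus $H_n=T_n^2B_n+o_P(\sqrt n+n/m)$. Since

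$$r_nm^{-1/2}=o(n^{-1/4}m^{-1/2})=o(n^{-1/2}+m^{-1}),$$

Lemma 4.6 gives (3.3). ∎

**Proof of Theorem 3.3:** (i) For $i\ne j$ put $A_{ij}=\tilde x_i\sigma_i^{-3}\sigma_j^2\hat W_{ij}$, so that $|A_{ij}|\le C/m$. We first show that, for all large $n$, there is a set $\mathcal M_n$ of disjoint ordered pairs with

$$\sum_{(i,j)\in\mathcal M_n}|A_{ij}|\ge cn/m. \tag{4.9}$$

By (A2), the matrix $P_{ij}=|\hat W_{ij}|I(i\ne j)/C$ has row and column sums at most one. Every nonnegative matrix with this property is a convex combination of partial permutation matrices [10, Section 3.2]. Those that occur here have zero diagonal. Hence some partial permutation $\pi$ without fixed points satisfies

$$\sum_i|A_{i\pi(i)}|\ge\sum_{i\ne j}|A_{ij}|P_{ij}\ge c\sum_i|\tilde x_i|\sum_{j\ne i}\hat W_{ij}^2\ge cn/m .$$

The last step uses (2.1), (A5) and $\hat W_{ii}^2\le C/m^2$. The arcs $(i,\pi(i))$ form disjoint paths and cycles, so they can be divided into three sets of disjoint pairs. One of these sets satisfies (4.9).

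Choose $n_1<n_2<\cdots$ in $N$, with $n_1$ large and $n_{k-1}/n_k\to0$, and put $n_0=0$. At stage $k$, take $n=n_k$ and discard the pairs of $\mathcal M_n$ that meet $\{1,\dots,n_{k-1}\}$. This reduces the sum in (4.9) by at most $Cn_{k-1}/m$.

For each remaining pair $(i,j)$, let $(e_i,e_j)$ have the law of $(Z_1,Z_2)$ in (3.4) if $A_{ij}\ge0$, and that of $(-Z_1,-Z_2)$ otherwise. Let the other errors with indices in $(n_{k-1},n_k]$ be standard normal. Make all pairs and singletons, over all stages, independent. The resulting sequence is NA with standard normal marginals, so it belongs to $\mathcal E_\kappa$.

Now evaluate (3.2) at $n=n_k$. The diagonal terms vanish, as do the terms joining independent errors. By (3.5), each pair of stage $k$ contributes exactly $\theta|A_{ij}|$ to $T_n^2B_n$. The pairs from earlier stages contribute $O(n_{k-1}/m)$ in total. Therefore $B_n\ge c/m$ for large $k$.

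Along $N$ we have $n^{-1/2}=O(1/m)$, so the remainder in (3.3) is $o_P(1/m)$. This proves (i).

(ii) Sufficiency is contained in Theorem 3.2. If $m_n/\sqrt n$ does not tend to infinity, it is bounded along some infinite set $N$. For the errors constructed in (i), $\sqrt n(\bar\beta_n-\tilde\beta_n)$ then exceeds a positive constant with probability tending to one along a subsequence. Hence (3.1) fails. ∎
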